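# Reliable Computation Modulo Correlation

Claude

*Autonomous unpublished manuscript*

### A tight fault threshold for polynomial-size, fan-in-two circuits on encoded inputs

**Abstract.** We study Boolean circuits in which each gate fails with probability at most $p$ and the failures may be arbitrarily correlated. Gates have fan-in two and unbounded fan-out, and wires do not fail. We prove that every function of $n$ bits with a circuit of size $S\ge n$ has a circuit of size $S^{O(1)}$ that errs with probability $O(p\log S)$, provided its input is encoded by a fixed linear code of polynomial length. Conversely, under every encoding of polynomial length, some function with a linear-size circuit forces error $\Omega(\min\{1,p\log n\})$ on circuits of any size. The fault rate that polynomial-size computation can tolerate in this model is therefore $\Theta(1/\log n)$. For unencoded inputs, one circuit of size $S^{O(1)}$ is optimal on every input up to a factor $O(\log^2 n+\log S)$. Our proofs use a weighted union bound that is complete for correlated faults.

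## 1 Introduction

A program running on unreliable hardware comes with a quantitative guarantee: if each operation fails with probability at most $p$, then the result is correct except with some probability $\beta$. Most analyses assume that operations fail independently. Under that assumption, von Neumann [1956] showed that a small constant $p$ permits computations of any length. But a voltage drop or a shared defect can affect many operations at once, and failure rates are easier to measure than correlations.

Smith, Hsu, and Albarghouthi [2019] verify reliability without this assumption. Their trace abstraction modulo probability combines failure probabilities by the union bound, and they point out that the result stays sound for correlated failures. The price is a bound that grows linearly with the number of unreliable operations, so their reliability analysis covers about $1/p$ of them. Is this limit imposed by correlation itself, or can a better program with a better proof avoid it?

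Existing work on adversarial faults does not settle the question. It limits the number of faults in *each time step*, whereas a bound on marginal probabilities allows an entire step to fail at once. After $1/p$ steps, this can happen with certainty.

In this paper we answer the question for circuits of fan-in two, with unbounded fan-out and fault-free wires. Let $f$ have $n$ inputs and a circuit of size $S\ge n$.

(*i*) On linearly encoded inputs, $f$ has a circuit of size $S^{O(1)}$ with error $O(p\log S)$ under every correlation. Thus $2^{\Omega(1/p)}$ operations can be simulated reliably, whatever their depth.

(*ii*) In the worst case over $f$, the logarithm is necessary under every encoding of polynomial length.

(*iii*) On an unencoded input $x$, the best possible error is $p$ times the fractional block sensitivity of $f$ at $x$, capped at one, up to a factor $O(\log^2n+\log S)$.

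These are existence results, and the constants and the polynomial overhead are large.

### 1.1 An Overview of Our Approach

**Weighted Union Bounds.** A union-bound proof either assumes that a gate works, at price $p$, or assumes nothing about it. We allow fractional choices. Each gate receives a weight, and the circuit must be correct whenever its faulty gates weigh less than one. This obligation involves no probability.

**Checked Stages.** We divide the computation into stages. A stage receives encoded partial transcripts from a few earlier stages, checks them from scratch, and extends those that pass. We connect the stages so that deleting a small constant fraction of them leaves a long path. The whole network then costs only a constant times as much as one stage.

**Reading Encoded Values.** A stage must compute on encoded data at logarithmic cost. We construct a code from which any polynomial of constant degree in the message can be read in logarithmically many layers. The reader sums a tensor of codewords over a symmetry group, one subgroup at a time.

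### 1.2 Outline and Contributions

Two examples (§2) and the model (§3) precede the following contributions.

- **A complete proof rule (§4):** the least total weight determines the worst-case error exactly, and weights compose by averaging as well as by addition.
- **Reliable circuits (§5):** error $O(p\log S)$ on encoded inputs, with polynomial overhead.
- **A readable code (§6):** the algebraic construction behind each stage.
- **Optimality and unencoded inputs (§7):** matching lower bounds, and the characterization by fractional block sensitivity.

We then discuss related work (§8) and conclude (§9). All proofs are in Appendix A.

## 2 Overview and Illustration

### 2.1 Illustrative Example: Repetition

Send one bit through three separate chains of $s$ copy gates, and take the majority with a voter that, for this example, never fails. With independent faults the error is $O(s^2p^2)$.

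Now suppose that $3sp/2\le1$. There are $3s$ ways to choose one position and two chains. For each choice, flip exactly those two gates with probability $p/2$. Each gate fails with probability $p$, and the error is $3sp/2$. Repetition has made the circuit worse than a single chain.

A union bound must assume that two whole chains work, and gives $2sp$. Giving every gate weight $1/2$ yields the exact value $3sp/2$, because a fault set of weight below one contains at most one gate.

### 2.2 Illustrative Example: Layers and Bursts

Suppose that a layer of $m$ gates produces a codeword, and that the next layer tolerates an $\eta$ fraction of errors. Weight $1/(\eta m)$ on each gate charges only $p/\eta$ for the layer, regardless of $m$. A sequence of $L$ such layers is still charged $Lp/\eta$, since any one of them may be wiped out.

Our construction removes this dependence on length by averaging a second time. It tolerates a constant fraction of wrong bits within a word, and also a constant fraction of wrong stages within the computation.

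## 3 Preliminaries

### 3.1 Program Model and Semantics

**Circuits.** A circuit is a straight-line program over bits. Each statement, or *gate*, has the form
$$v\leftarrow g(v',v'')\oplus\xi_v,$$
where $g$ is any function of two bits, $v',v''$ are inputs or earlier variables, and $\xi_v$ is a fault bit. A variable can be read any number of times without further error. Outputs are gates, and size is the number of gates.

**Faults.** The *fault set* is $F=\{v:\xi_v=1\}$. A distribution of $F$ is *$p$-bounded* if $\Pr[v\in F]\le p$ for every gate $v$. Any set of gates can be *forced* to prescribed values by flipping a suitable subset of it.

### 3.2 Reliability Properties

For a circuit $P$ with one output, let $\mathrm{err}_p(P,X)$ be the largest probability, over $p$-bounded distributions, that its output on $X$ differs from the fault-free output. We say that $P$ *computes $f$ from an encoding $E$* if its fault-free output on $E(x)$ is $f(x)$ for all $x$. Distances between words are relative Hamming distances, and logarithms are binary.

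### 3.3 Three Known Results

**Fact 3.1** (Margulis [1973]; see Lubotzky [1994]). *Let $G_r$ be the group of matrices in $\mathrm{SL}_3(\mathbb Z/3^r)$ congruent to the identity modulo 3. It has order $3^{8(r-1)}$. For every $\lambda>0$ there is $\Delta$ such that each $G_r$ has a list of elements $s_1,\dots,s_\Delta$ for which the operator $(A\phi)(g)=\frac1\Delta\sum_a\phi(gs_a)$ has $L^2$ norm at most $\lambda$ on functions of mean zero.*

This holds because the $G_r$ are quotients of one finite-index subgroup of $\mathrm{SL}_3(\mathbb Z)$, which has property (T). A power of a lazy walk then achieves any $\lambda$.

**Fact 3.2** (Goldreich, Gur, and Komargodski [2015]). *Every family of binary linear codes $C$ of constant rate and constant relative distance has a linear map $\Pi$ of polynomial output length, and a randomized verifier reading $O(1)$ bits of a pair $(w,\pi)$, with the following properties. It always accepts $(c,\Pi(c))$ for $c\in C$. If $w$ is at distance $\Omega(1)$ from $C$, it rejects with probability $\Omega(1)$ for every $\pi$.*

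**Fact 3.3** (Schnitger [1983]). *There is a constant $\gamma>0$ such that, for every $S\ge2$, some directed acyclic graph with $T=S^{O(1)}$ vertices and in-degree $O(1)$ retains a path of $S$ vertices whenever fewer than $\gamma T$ vertices are deleted.*

## 4 Union Bounds Modulo Correlation

**Definition 4.1 (Modules).** A *module* is a circuit with nonnegative weights on its gates. Its *cost* is the total weight. A run is *clean* for the module if its faulty gates have total weight less than one. The weights are a *certificate at $X$* if every clean run on $X$ has the fault-free output.

Weights in $\{0,1\}$ give the plain union bound. They correspond to choosing, for each fault bit, either the axiom that it is false or no axiom, as in Smith et al. General weights need only a ghost variable that accumulates the weight of the faults.

**Theorem 4.2 (Soundness and completeness).** *If $W(P,X)$ is the least cost of a certificate at $X$, then*
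$$\mathrm{err}_p(P,X)=\min\{1,\;p\,W(P,X)\}.$$

We build certificates with two rules.

**Lemma 4.3 (Composition).** *Consider finitely many modules inside one circuit, with weight functions $w_i$ and costs $W_i$.*

- **Sum.** *The weights $\sum_iw_i$ cost $\sum_iW_i$. In a run that is clean for them, every module is clean.*
- **Average.** *For a probability distribution $\nu$ and $\eta>0$, the weights $\sum_i\nu_iw_i/\eta$ cost at most $\max_iW_i/\eta$. In a run that is clean for them, the unclean modules have $\nu$-measure less than $\eta$.*

A *layer* computes each output bit by a separate circuit of $O(1)$ gates. Give those gates weight one and average. At cost $O(1/\eta)$, faults then change less than an $\eta$ fraction of the layer's outputs.

**Lemma 4.4 (Voting).** *Fix $0\le a<b\le1$. For every $m\ge2$ there is a module on $m$ bits, of size $O(m)$ and cost $O(\log m)$, with the following behavior in clean runs. It outputs 0 if the fraction of ones is at most $a$, and 1 if that fraction is at least $b$.*

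## 5 Constructing Reliable Circuits

We first describe the construction using a code whose details follow in §6.

### 5.1 Operations on Encoded Data

Let $M\ge3$ be a power of three. Call a module *cheap* if it has size $M^{O(1)}$ and cost $O(\log M)$.

**Lemma 5.1 (Readable code).** *There are a constant $\rho>0$ and injective linear maps $\mathrm{Enc}=\mathrm{Enc}_M:\mathbb F_2^M\to\mathbb F_2^{O(M^8)}$ with these properties.*

1. *No word is within $\rho$ of two codewords.*
2. *Fix $k$ and $d$. Every polynomial $\Phi(a^1,\dots,a^k)$ of degree at most $d$ over $\mathbb F_2$ has a cheap module, its* reader, *which outputs $\Phi(a^1,\dots,a^k)$ in every clean run on words within $\rho$ of $\mathrm{Enc}(a^1),\dots,\mathrm{Enc}(a^k)$.*

A reader promises nothing on a word far from the code, and an unclean stage may emit such a word. Stages therefore exchange *packets*, each consisting of a *body* and a proof that the body is near the code.

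**Lemma 5.2 (Packets).** *One can designate, for each $a\in\mathbb F_2^M$, a set of* good packets for $a$, *with bodies within $\rho$ of $\mathrm{Enc}(a)$, so that cheap modules do the following in clean runs.*

- **Test** *accepts every good packet. It accepts only packets whose body is within $\rho$ of a codeword.*
- **Write** *takes $k=O(1)$ words and $k$ flag bits. It is specified by polynomial maps $\Theta_J$ into $\mathbb F_2^M$, of constant degree, one for each $J\subseteq\{1,\dots,k\}$. If $J$ is the set of raised flags, and word $i$ is within $\rho$ of $\mathrm{Enc}(a^i)$ for all $i\in J$, it outputs a good packet for $\Theta_J((a^i)_{i\in J})$. The other words may be arbitrary.*

### 5.2 Stages

Fix a circuit for $f$ with gates $1,\dots,S$ in program order, the last being the output. Let $M$ be the least power of three with $M\ge2S$. Shorter vectors are padded with zeros.

**Claims.** The pair $(i,b)$ is the *claim* that gate $i$ has value $b$ on input $x$. The first $2S$ coordinates of a vector represent a set $t$ of claims. Let $D(t)$ be the set of claims derivable in one step. That is, $(i,b)\in D(t)$ if gate $i$ returns $b$ on some pair of argument values, each supplied by $x$ or claimed in $t$.

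Call $t$ *justified* if $t\subseteq D(t)$. Each coordinate of $D(t)$ depends on $O(1)$ coordinates of $(x,t)$, so it is a polynomial of constant degree.

**Stage operations.** A stage receives a word $X$ encoding $x$ and $O(1)$ packets.

1. *Test* each packet.
2. *Audit* each packet. Treating its body as an encoding of a set $t$, compute each bit of $\mathrm{Enc}(t\setminus D(t))$ by a separate reader, and vote on whether this word is zero. Raise the packet's flag if Test accepts and the vote reports zero.
3. *Write* a packet for $D(\bigcup t)$, where the union is over the flagged packets.
4. *Answer* by reading coordinate $(S,1)$ from the new packet.

Each flag is a single variable. All parts of a stage therefore agree on which packets to use, even when a packet only barely passes its test.

**Lemma 5.3 (Stage soundness).** *A stage can be weighted so that it is cheap and the following holds whenever $X$ is within $\rho$ of $\mathrm{Enc}(x)$. Whatever packets it receives, a clean stage outputs a good packet for a justified set $t'$, and answers 1 exactly when $(S,1)\in t'$. Moreover, $t'$ contains $D(\emptyset)$, and contains $D(t)$ for every justified $t$ for which a good packet was received.*

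### 5.3 Theoretical Properties

Place one stage at each vertex of the graph in Fact 3.3, send packets along its edges, and vote on the answers.

**Theorem 5.4 (Reliable computation under arbitrary correlation).** *There are constants $c,\rho>0$ and injective linear maps $E_n:\{0,1\}^n\to\{0,1\}^{O(n^8)}$ with the following property. Let $f:\{0,1\}^n\to\{0,1\}$ have a circuit of size at most $S$, where $S\ge n\ge2$. Then some module $P$ of size $S^{O(1)}$ and cost at most $c\log S$ outputs $f(x)$ in every clean run on every word $X$ within $\rho$ of $E_n(x)$. In particular,*
$$\mathrm{err}_p(P,X)\le c\,p\log S .$$

The encoding depends only on $n$, and the weights do not depend on the input. If the encoded input bits also fail at rate $p$, in arbitrary correlation with the gates, Markov's inequality adds only $p/\rho$ to the error.

## 6 Reading Encoded Values: Expansion and Symmetry

### 6.1 Reducing Errors Locally

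Write $M=3^{r-2}$ and $G=G_r$. Take $s_1,\dots,s_\Delta$ from Fact 3.1 with $\lambda=1/160$. Form a bipartite graph on two copies of $G$, in which edge $(g,a)$ joins the left vertex $g$ to the right vertex $gs_a$.

By the Gilbert–Varshamov bound, there is a linear code $C_0\subseteq\mathbb F_2^\Delta$ of rate at least $2/3$ and relative distance at least $1/20$. Let $C$ consist of the edge labelings whose restriction to each vertex, ordered by $a$, lies in $C_0$. This Tanner code has rate at least $1/3$. It is invariant under the action $(hc)(g,a)=c(h^{-1}g,a)$ of $G$.

**Lemma 6.1 (Error reduction).** *For each $k$ there is $\rho_k>0$, independent of $M$, with the following property. For every $\eta>0$, some map sends each word within $\rho_k$ of a codeword of $C^{\otimes k}$ to a word within $\eta$ of that codeword. Each output bit depends on $O_{k,\eta}(1)$ input bits. Also, no word is within $\rho_k$ of two codewords.*

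### 6.2 From Group Sums to Inner Products

Define a linear operator on $C\otimes C$ by
$$N(c\otimes c')=\sum_{g\in G}gc\otimes gc'.$$

**Lemma 6.2 (Orthogonal codewords).** *There are $v_1,\dots,v_M\in C$ and a nonzero $U\in C\otimes C$ such that $N(v_i\otimes v_j)$ equals $U$ if $i=j$, and $0$ otherwise.*

Set $\mathrm{Enc}(a)=\sum_ia_iv_i$. Then
$$N(\mathrm{Enc}(a)\otimes\mathrm{Enc}(b))=\langle a,b\rangle\,U.$$
Thus $N$ repeats an inner product across the support of $U$, where a vote can recover it. Because $G$ is a 3-group, $N$ factors into $O(\log M)$ steps, each adding three permuted copies of a word. Every step preserves $C\otimes C$, so errors can be reduced between steps.

## 7 Optimality and Unencoded Inputs

### 7.1 Lower Bounds

**Theorem 7.1 (The logarithm is necessary).** *Let $E:\{0,1\}^n\to\{0,1\}^m$ be any injective map, and put $K=n/\log(2m+1)$. There is $y$ such that every circuit $P$, of any size, that computes the equality test $[x=y]$ from $E$ satisfies*
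$$\mathrm{err}_p(P,E(y))\ge\min\{1,\;p\log K\}.$$
*Moreover, every certificate for $P$ at $E(y)$ with weights in $\{0,1\}$ costs at least $K/2$.*

An equality test has a circuit of size at most $n$. Theorems 5.4 and 7.1 therefore match up to a constant when $S$ and $m$ are polynomial in $n$. They also separate the two proof rules exponentially: for some equality test on $E_n$, weighted proofs achieve cost $O(\log n)$, while plain union bounds cost $\Omega(n/\log n)$ for *every* implementation.

Access to old values is also essential. Call a circuit *levelled* if each gate reads only inputs and gates of the preceding level.

**Proposition 7.2.** *If a levelled circuit $P$ computes $f$ from $E$, with $W(P,E(x))\le W$ for all $x$, then a circuit of depth $O(W)$ computes $f$ from $E$.*

A levelled version of Theorem 5.4 would thus give every function in P/poly a circuit of logarithmic depth.

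### 7.2 Unencoded Inputs

The *fractional block sensitivity* $\mathrm{fbs}(f,x)$, in its dual form, is the minimum of $\sum_iu_i$ over $u\ge0$ satisfying
$$\sum_{i:\,x_i'\ne x_i}u_i\ge1\qquad\text{whenever }f(x')\ne f(x).$$

**Theorem 7.3 (Near-optimality on every input).** *Let $f:\{0,1\}^n\to\{0,1\}$ have a circuit of size at most $S$, where $S\ge n\ge2$. On unencoded inputs:*

1. *Every circuit $P$ for $f$ has $\mathrm{err}_p(P,x)\ge\min\{1,\,p\,\mathrm{fbs}(f,x)/2\}$ for all $x$.*
2. *Some circuit $P$ for $f$ of size $S^{O(1)}$ has $\mathrm{err}_p(P,x)=O\big(p\,(\mathrm{fbs}(f,x)\log^2n+\log S)\big)$ for all $x$.*
3. *Some circuit $P$ for $f$ of size $S^{O(1)}$ has $\mathrm{err}_p(P,x)=O(p\,(n+\log S))$ for all $x$.*

## 8 Related Work

**Verification with Union Bounds.** Rely [Carbin et al. 2013] assumes independent failures. The union bound logic of Barthe et al. [2016], and its automation by Smith et al. [2019], led to our question and to our compositional style. Theorem 4.2 is an instance of the linear programming approach to probabilities with given marginals [Hailperin 1965]. Fractional block sensitivity and its dual were developed by Aaronson [2008], Tal [2013], and Gilmer et al. [2016].

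**Stochastic Faults.** Von Neumann [1956] and Pippenger [1985] obtain constant thresholds for independent faults, and our voting layers are restoring organs in their sense. Pippenger [1989] allows dependence, but requires any $k$ specified gates to fail together with probability at most $p^k$. We assume only the case $k=1$.

**Adversarial Faults.** Gál and Szegedy [1995] and Spielman [1996] study computation with worst-case faults in each step. The closest recent result is that of Anshu et al. [2026], which tolerates an almost-linear number of corruptions per step. Breuckmann et al. [2026] prove a quantum counterpart, and a further preprint reaches a constant fraction in a layered quantum model [arXiv:2612.29299]. We do not claim constant tolerance per step as new. A guarantee of that kind, combined with Markov's inequality, gives an error bound proportional to depth. Anshu, Breuckmann, and Nguyen [2024] identify the same obstacle, the loss of an entire layer. To our knowledge, the bound $O(p\log S)$ for bounded fan-in and arbitrary depth is new.

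**Recovering Lost Progress.** Kalai et al. [2012] and Efremenko et al. [2022] use ideas from interactive coding against short-circuit faults, in which a faulty gate must copy one of its inputs. Our faulty gates have no such restriction. Graphs that retain long paths under deletion originate with Erdős et al. [1975].

**Codes.** The code $C$ and its decoder are due to Tanner [1981], Sipser and Spielman [1996], and Zémor [2001]. Alternating computation with decoding of a product code follows Spielman [1996]. The invariants of a tensor product under a diagonal group action underlie balanced and lifted products [Breuckmann and Eberhardt 2021; Panteleev and Kalachev 2022]. We use that structure to evaluate polynomials, through an explicit form of Schur orthogonality.

## 9 Conclusions and Future Directions

For polynomial-size circuits of fan-in two, with encoded inputs and fault-free wires, giving up independence lowers the tolerable fault rate from a constant to $\Theta(1/\log n)$. Adding weights to the union bound is enough to prove this.

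Two questions remain open. Can the size overhead be made nearly linear? Can the factor $\log^2n$ in Theorem 7.3 be removed? For verification, a natural next step is to synthesize weights in place of distribution axioms.

## A Omitted Proofs

The proofs appear in order of dependence.

### A.1 Proofs of Theorem 4.2 and Lemma 4.3

Call a fault set *fatal* if it changes the output. Weights $w$ form a certificate exactly when $w(F)\ge1$ for every fatal $F$. For an optimal certificate, of cost $W$,
$$\Pr[F\text{ is fatal}]\le\mathbb E\,w(F)\le pW.$$

Conversely, linear programming duality gives numbers $y_F\ge0$, indexed by fatal sets, with $\sum_Fy_F=W$ and $\sum_{F\ni v}y_F\le1$ for every $v$. Draw $F$ with probability $y_F\min\{p,1/W\}$, and draw the empty set otherwise. This distribution is $p$-bounded and has error $\min\{1,pW\}$.

Both rules of Lemma 4.3 follow because an unclean module has $w_i(F)\ge1$. ∎

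### A.2 Proof of Lemma 4.4

Put $\eta=\min\{(b-a)/3,\,1/10\}$ and $m'=\lceil m/2\rceil$. Choose $m'$ independent lists, each of $q$ independent uniform input positions. For a fixed input, a list misestimates the fraction of ones by more than $\eta$ with probability at most $\delta=2e^{-2\eta^2q}$.

The probability that some input has more than $\eta m'$ such lists is at most $2^m2^{m'}\delta^{\eta m'}\le(8\delta^\eta)^{m'}$. This is below one for a large constant $q$. So for every length we can fix lists that work for all inputs.

The first layer compares each list's fraction of ones with $(a+b)/2$. Later layers halve the length in the same way and take majorities. Weight each layer to allow an $\eta$ fraction of faulty outputs, and add the weights.

Under either promise, the first layer has at most a $2\eta\le1/5$ fraction of wrong outputs. Every later layer preserves this bound, because $1/5+\eta<1/2$. After $\lceil\log m\rceil$ layers one bit remains, and it must be correct. ∎

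### A.3 Proof of Lemma 6.1

Put $\delta=1/20$ and $\rho_1=\delta^2/8$, so that $\lambda=\delta/8$. Decode at every left vertex to a nearest word of $C_0$, then at every right vertex, and continue alternately.

A vertex decodes wrongly only if at least a $\delta/2$ fraction of its edges are wrong. So at most a $2\rho_1/\delta=\delta/4$ fraction of the left vertices decode wrongly in the first round.

Suppose the wrongly decoded vertices of some round form a set $B$ of density $\mu\le\delta/4$. Every wrong edge now meets $B$. For a uniform vertex on the other side, the fraction of its edges meeting $B$ has mean $\mu$ and variance at most $\lambda^2\mu$. By Chebyshev's inequality, the next round has density at most
$$\lambda^2\mu/(\delta/4)^2=\mu/4.$$
After $O(1+\log(1/\eta))$ rounds the error is at most $\eta$, and each output depends on a bounded number of inputs.

For $k>1$, put $\rho_k=\rho_{k-1}\rho_1/2$. View a codeword as a matrix with rows in $C^{\otimes(k-1)}$ and columns in $C$. At most a $\rho_1/2$ fraction of the rows have error above $\rho_{k-1}$. Call the others good, and apply the row map with target $\eta\rho_1/4$.

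By Markov's inequality, the errors in good rows occupy more than a $\rho_1/2$ fraction of a column in at most an $\eta/2$ fraction of the columns. All other columns have total error at most $\rho_1$. Applying the column map with target $\eta/2$ leaves total error at most $\eta$.

For the last assertion, take $\eta$ below the reciprocal of the block length. The map would send a word close to two codewords to both of them. ∎

In particular, every nonzero codeword of $C^{\otimes k}$ has relative weight greater than $\rho_k$.

### A.4 Proof of Lemma 6.2

Let $R=\mathbb F_2[G]$. The parity checks commute with left translation, so $C$ is the kernel of a map of left $R$-modules $R^\Delta\to R^{\Delta'}$, with $\Delta'\le2\Delta/3$. Since $|G|$ is odd, Maschke's theorem makes these modules semisimple. Comparing multiplicities of simple modules shows that $C$ contains a copy of $R$. Choose $c_0\in C$ such that $\alpha\mapsto\alpha c_0$ is injective on $R$.

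Let $e_{ij}$ be the matrix units, and consider the elements
$$\sigma=I+3e_{12},\qquad\tau=I+3e_{23},\qquad\zeta=I+9e_{13}$$
of $G$. The element $\zeta$ has order $M$ and commutes with $\sigma$ and $\tau$. Direct multiplication gives $\sigma^j\tau\sigma^{-j}=\tau\zeta^j$.

For a subgroup $H$, write $[H]=\sum_{h\in H}h\in R$. All subgroup orders are odd, so $[H][H']=[HH']$ whenever $H$ and $H'$ lie in a common abelian subgroup. Let $Z$ be the subgroup of order three in $\langle\zeta\rangle$, and define
$$\varepsilon=[\langle\tau\rangle]\,(1+[Z]).$$
Then $\varepsilon^2=\varepsilon$. Also $\varepsilon\ne0$, since $Z\not\subseteq\langle\tau\rangle$. If $0<|j|<M$, then $Z\subseteq\langle\zeta^j\rangle$, and hence
$$\varepsilon\,\sigma^j\varepsilon\,\sigma^{-j}=[\langle\tau,\zeta^j\rangle]\,(1+[Z])=0. \tag{1}$$

Let $*$ be the linear extension of $g\mapsto g^{-1}$. It reverses products and fixes $\varepsilon$. Reindexing the sum that defines $N$ gives $N(c\otimes\alpha c')=N(\alpha^*c\otimes c')$. For $v_i=\sigma^i\varepsilon c_0$, it follows that
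$$N(v_i\otimes v_j)=N(\varepsilon\sigma^{i-j}\varepsilon c_0\otimes c_0).$$
By (1), this is zero for $i\ne j$. For $i=j$ it is $U=\sum_gg\varepsilon c_0\otimes gc_0$. This tensor is nonzero, because the vectors $gc_0$ are linearly independent and $\varepsilon c_0\ne0$. ∎

### A.5 Proof of Lemma 5.1

Take $\rho=\rho_1$. Lemma 6.2 implies that the $v_i$ are independent, so $\mathrm{Enc}$ is injective. Its length is $\Delta(3M)^8$. Part 1 follows from Lemma 6.1.

A polynomial of degree at most $d$ is a constant plus $O_{k,d}(1)$ terms $\Psi(b^1,\dots,b^\ell)$. Here $\Psi$ is multilinear, $1\le\ell\le d$, and each $b^i$ is one of $a^1,\dots,a^k$. By Sum, it suffices to read one such term. Define
$$Y=\mathrm{Enc}(b^1)\otimes\cdots\otimes\mathrm{Enc}(b^\ell)\otimes\sum_{j_1,\dots,j_\ell}\Psi_{j_1\dots j_\ell}\,v_{j_1}\otimes\cdots\otimes v_{j_\ell}\;\in C^{\otimes2\ell}.$$
Apply $N$ to each pair of axes $(i,\ell+i)$. By Lemma 6.2 the result is $\Psi(b^1,\dots,b^\ell)\,U'$, where $U'$ is $U^{\otimes\ell}$ with its axes reordered.

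We now implement this calculation. Put $\theta=\rho_{2\ell}$.

*Forming $Y$.* One layer reduces the error of each input word to any chosen positive constant. A second layer forms the outer product, with the last factor hard-wired. The error of an outer product is at most the sum of the errors of its factors. So at cost $O(1)$ we obtain a word within $\theta/8$ of $Y$.

*Applying $N$.* The 3-group $G$ has a chain $1=H_0<\dots<H_L=G$ with all indices three and $L=O(\log M)$. Let $N_j=\sum_h h\otimes h$, where $h$ ranges over three representatives of the left cosets of $H_{j-1}$ in $H_j$. Then $N=N_L\cdots N_1$.

Applying $N_j$ to a pair of axes takes one layer, preserves $C^{\otimes2\ell}$, and at most triples the error. Allow a $\theta/16$ fraction of faulty outputs. The error then grows from $\theta/8$ to at most $3\theta/8+\theta/16<\theta$. A reduction layer with target $\theta/16$ and the same fault allowance restores error $\theta/8$. There are $\ell L$ such steps, each of cost $O(1)$.

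*Reading the result.* The support of $U'$ has density greater than $\theta$. At least $7/8$ of the positions in that support therefore hold $\Psi(b^1,\dots,b^\ell)$, and Lemma 4.4 recovers it.

The total size is $M^{O(1)}$ and the total cost is $O(\log M)$. ∎

### A.6 Proof of Lemma 5.2

*Local checks.* Let $V\subseteq C$ be the image of $\mathrm{Enc}$, and let $m$ be the length of $C$. Choose a linear map $Q:C\to\mathbb F_2^m$ with kernel $V$. Let $B$ be an injective linear encoding of $\mathbb F_2^m$ with constant rate and distance. The code
$$\widetilde C=\{(c,B(Qc)):c\in C\}$$
has constant rate and distance.

If $w$ is farther than $\rho$ from $V$, then $(w,0)$ is at distance $\Omega(1)$ from $\widetilde C$. Indeed, codewords with $c\in V$ differ from it in $\Omega(m)$ positions of the first component, and the others differ in $\Omega(m)$ positions of the second. Apply Fact 3.2 to $\widetilde C$, with the second component hard-wired to zero.

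The verifier is a distribution over polynomially many predicates of $O(1)$ bits. Rounding its probabilities gives a list of $M^{O(1)}$ checks, each padded to make exactly $q=O(1)$ queries, and a constant $\kappa>0$ with these properties:

- Every check passes on $\mathrm{Pk}(a)=(\mathrm{Enc}(a),\Pi(\mathrm{Enc}(a),0))$, which is linear in $a$.
- If the body is farther than $\rho$ from $V$, at least a $\kappa$ fraction of the checks fail.

*Good packets.* Let $\nu$ be the equal mixture of two distributions on positions: a uniform position of the body, and a uniform query of a uniform check. Put $\eta=\min\{\rho/2,\kappa/(4q)\}$. Call a packet good for $a$ if it differs from $\mathrm{Pk}(a)$ on a set of $\nu$-measure less than $\eta$. Its body is then within $\rho$ of $\mathrm{Enc}(a)$, and at most a $2q\eta\le\kappa/2$ fraction of its checks fail.

*Test.* Evaluate all checks in a layer with fault allowance $\kappa/8$. Vote on the fraction of failures with thresholds $5\kappa/8$ and $7\kappa/8$, and accept if the vote is 0.

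*Write.* For each packet position, build one reader for each $J$, computing that position of $\mathrm{Pk}(\Theta_J((a^i)_{i\in J}))$. Add a constant-size multiplexer controlled by the flags. By Sum this is a cheap module. When it is clean it outputs the correct bit, since the selected reader uses only flagged words. Average these modules with distribution $\nu$ and parameter $\eta$. ∎

### A.7 Proof of Lemma 5.3

Average the readers of each audit uniformly with parameter $\rho/3$, and vote with thresholds $\rho/3$ and $2\rho/3$. Give $X$ to Write with its flag permanently raised. Combine the $O(1)$ parts of the stage, including the flag gates, by Sum. All polynomials involved have constant degree, so the stage is cheap.

Consider a clean run. If Test accepts a packet, its body is within $\rho$ of a unique codeword, which represents some set $t$. The audit produces a word within $\rho/3$ of $\mathrm{Enc}(t\setminus D(t))$. This codeword is zero if $t$ is justified, and has weight greater than $\rho$ otherwise. Hence every flagged packet represents a justified set, and every good packet for a justified set is flagged.

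The operator $D$ is monotone. So the union $t^\circ$ of the flagged sets is justified, and so is $t'=D(t^\circ)$. Monotonicity also gives the stated inclusions. Write produces a good packet for $t'$, and the final reader returns its coordinate $(S,1)$. ∎

### A.8 Proof of Theorem 5.4

Pad the circuit with copies of its output so that it has exactly $S$ gates. Let $E_n(x)=\mathrm{Enc}_{M'}(x)$, where $M'$ is the least power of three that is at least $n$.

Each bit of $\mathrm{Enc}_M(x)$ is linear in $x$. Compute it from the input word by a separate reader, and average with parameter $\rho$. At cost $O(\log n)$, this supplies every stage with a word within $\rho$ of $\mathrm{Enc}_M(x)$.

Arrange $T$ stages on the graph of Fact 3.3, and average them uniformly with parameter $\gamma/3$. Vote on their answers with thresholds $\gamma/3$ and $2\gamma/3$. Combine the input conversion, the network, and the vote by Sum. The size is $S^{O(1)}$ and the cost is $O(\log S)$.

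In a clean run, the set $B$ of unclean stages has fewer than $\gamma T/3$ elements. By induction on the gate number, a justified set contains only true claims.

If $f(x)=0$, then no clean stage answers 1, so the vote returns 0.

Suppose that $f(x)=1$. By Lemma 5.3 and induction, the $i$th stage on a path of clean stages outputs a set containing the true claims for gates $1,\dots,i$, for each $i\le S$. Let $A$ be the set of stages that end a path of $S$ clean stages. All of them answer 1. Deleting $A\cup B$ leaves no path of $S$ vertices, so $|A|+|B|\ge\gamma T$. Thus $|A|>2\gamma T/3$, and the vote returns 1.

The error bound follows from Theorem 4.2. ∎

### A.9 Proof of Theorem 7.1

Say that a set of positions *identifies* $y$ if no other encoding agrees with $E(y)$ on it. There are at most $(2m+1)^k$ partial assignments to at most $k$ positions. So some $y$ cannot be identified by fewer than $K$ positions. Fix this $y$.

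Let $B_j$ be the set of gates whose shortest path to the output has length $j$. At most $2^j-1$ gates lie at distance less than $j$. Each of them other than the output is read by another of them, so together they read at most $2^j$ input positions.

If $2^j<K$, choose $y'\ne y$ whose encoding agrees with $E(y)$ on those positions. On input $E(y)$, force $B_j$ to its fault-free values on $E(y')$. By induction in program order, every gate at distance at most $j$ takes its value on $E(y')$. The output is therefore wrong, and $B_j$ contains a fatal set.

The sets $B_j$ are disjoint, and there are at least $\log K$ indices $j\ge0$ with $2^j<K$. Hence $W(P,E(y))\ge\log K$, and Theorem 4.2 applies.

For the second assertion, let $H$ be the set of gates of weight one. They read at most $2|H|$ input positions. If $2|H|<K$, choose $y'\ne y$ whose encoding agrees on them, and force all gates outside $H$ to their values on $E(y')$. This run has fault weight zero and the wrong output, a contradiction. ∎

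### A.10 Proof of Proposition 7.2

Put $q=2\lfloor W\rfloor+1$. For each residue $j$ modulo $q$, let $P_j$ be the circuit obtained by replacing every gate on a level congruent to $j$ by the constant zero. After unused gates are removed, $P_j$ has depth at most $q$.

The replaced sets are disjoint. If $P_j$ is wrong on $E(x)$, its replaced set contains a fatal set for $P$. So at most $\lfloor W\rfloor$ of the $P_j$ are wrong on any $E(x)$. Their majority computes $f$ in depth $O(q)$. Since flipping the output gate is always fatal, $W\ge1$, and so $q=O(W)$. ∎

### A.11 Proof of Theorem 7.3

*Part 1.* Given a certificate at $x$ of cost $W$, let $u_i$ be the total weight of the gates that read $x_i$. Then $\sum_iu_i\le2W$. Suppose $f(x')\ne f(x)$, and force every gate that reads a changed input to its value on $x'$. All gates then take their values on $x'$, so the fault set is fatal. Hence $\sum_{i:x'_i\ne x_i}u_i\ge1$. This gives $\mathrm{fbs}(f,x)\le2W$, and Theorem 4.2 applies.

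*Part 2.* Use packets for the code $E_n$. Take a balanced binary tree with leaves $1,\dots,n$, and identify each node with its set $I$ of leaves.

Leaf $i$ runs Write on the zero word with flag $x_i$. It produces a packet for the vector with $x_i$ in coordinate $i$ and zeros elsewhere. An internal node tests both children's packets and uses the results as flags. It writes the sum of the accepted vectors, each restricted to the leaves of the corresponding child. Each node costs $O(\log n)$. Feed the body of the root's packet to the module of Theorem 5.4.

A clean node $I$ outputs a good packet for some vector supported on $I$, whatever its children do. In particular, a clean root outputs a good packet for some $x'\in\{0,1\}^n$. By induction up the tree, $x'_i=x_i$ whenever every node on the path from leaf $i$ to the root is clean.

Let $u$ attain $\mathrm{fbs}(f,x)$, and put $u(I)=\sum_{i\in I}u_i$. Multiply the weights of node $I$ by $u(I)$. Add one further copy of the root's original weights, and the weights of the final module. Each leaf belongs to $O(\log n)$ nodes, so the total cost is $O(\mathrm{fbs}(f,x)\log^2n+\log S)$.

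In a clean run, the root and the final module are clean, and
$$\sum_{i:\,x'_i\ne x_i}u_i\;\le\sum_{I\text{ unclean}}u(I)\;<\;1.$$
Therefore $f(x')=f(x)$, and the output is correct. Only the weights depend on $x$. The circuit does not.

*Part 3.* Each bit of $E_n(x)$ is a parity, computable by its own circuit of at most $n$ gates. Average these circuits with parameter $\rho$, at cost $n/\rho$, and apply Theorem 5.4. ∎
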